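\documentclass[hidelinks]{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}

\newcommand{\M}{\mathbb M}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Sh}{\hat{\mathcal S}}
\newcommand{\LL}{\operatorname{L}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Random $\epsilon$-covers by counting words]
{Random $\epsilon$-covers of compact symmetric spaces by counting words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Chakraborty's theorem on random
equidistributed covers of compact symmetric spaces. Let a compact Lie group
act transitively by isometries on a compact connected Riemannian manifold of
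dimension $d\geq1$, and let $\epsilon$ be small in terms of the manifold.
Choose at least $5.5\,d\ln(1/\epsilon)+5\ln(1/\delta)$ independent Haar-random
elements. With probability at least $1-\delta$, the words of any given length
$\ell\geq5.5\,d\ln(1/\epsilon)$ in these elements and their inverses carry
every point to an $\epsilon$-cover whose empirical measure is within $\epsilon$
of the uniform measure in $1$-Wasserstein distance. The proof combines
averaging over balls with a count of the words in which no generator occurs
exactly once. It uses no heat kernel, eigenfunction expansion or matrix
concentration inequality.
\end{abstract}

\maketitle

\section{Introduction}

Our aim is a simple proof that a few random isometries generate an
equidistributed $\epsilon$-cover of a compact symmetric space
$\M=\K/\mathbb H$ of dimension $d$. One draws
$k=O(d\ln(1/\epsilon)+\ln(1/\delta))$ independent Haar-random elements of
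$\K$, forms all words of length $\ell=O(d\ln(1/\epsilon))$ in them and their
inverses, and applies these words to a point. The main theorem of Chakraborty
\cite{C} says that, for semisimple $\K$ and small $\epsilon$, with probability
at least $1-2\delta$ the resulting points cover $\M$ at scale
$O(\epsilon\sqrt{\ln(1/\epsilon)})$ and integrate every $1$-Lipschitz function
with error at most $2\sqrt d\,\epsilon$.

The result has its origin in finite groups. Alon and Roichman \cite{AR} proved
that $O(\log|G|)$ random elements of a finite group $G$ give an expander. They
used the moment method of Broder and Shamir \cite{BS} and the fact that a word
in which some generator occurs exactly once is uniformly distributed; see also
\cite{R}, and \cite{Z} for a recent use of this fact. Landau and Russell
\cite{LR} gave a second proof from the operator Chernoff bound of Ahlswede and
Winter \cite{AW}. That second proof was extended to compact Lie groups by
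Narayanan \cite{N}, to spheres by Chakraborty and Narayanan \cite{CN}, and to
symmetric spaces in \cite{C}. The operator Chernoff bound needs a
finite-dimensional space. These three papers therefore estimate the heat
kernel, count Laplace eigenvalues, and control the error made in truncating the
eigenfunction expansion. For the Wasserstein bound, \cite{CN,C} also estimate
the displacement of Brownian motion. In related work, matrix concentration
gives approximate unitary designs \cite{DS}, and spectral gaps are converted
into bounds on diameters \cite{V} and on Wasserstein distances \cite{B}.

Here we return to the first proof. Let $T$ average over the random isometries,
and let $A$ average over a ball of measure $v$. Such averages are a familiar
way of smoothing a random walk; see \cite{BG,MMS}. We smooth at \emph{every}
step. The moment method then applies to $AT$ on the whole space of mean-zero
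functions, with $1/v$ in the role of $|G|$, and nothing has to be truncated.
Since $A$ commutes with $T$, all the smoothing can afterwards be moved to the
end of the walk, where it displaces points only slightly. An exact count of the
relevant words gives constants that are good enough for \cite{C}.

\subsection{Main results}

Throughout, $\M$ is a compact connected Riemannian manifold of dimension
$d\geq1$ on which a compact Lie group $\K$ acts transitively by isometries, and
$\sigma$ is the normalized volume of $\M$. Let $s_1,\dots,s_k$ be independent
Haar-random elements of $\K$, and let $\Sh^\ell$ be the multiset of the
$(2k)^\ell$ words of length $\ell$ in $s_1^{\pm1},\dots,s_k^{\pm1}$. As in
\cite{C}, the empirical measure of $\Sh^\ell p$ counts multiplicities:
\[
\nu_{\ell,p}:=\frac1{(2k)^\ell}\sum_{w\in\Sh^\ell}\delta_{wp}\,.
\]
A set is an \emph{$\epsilon$-cover} if every point of $\M$ is within distance
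$\epsilon$ of it. The Wasserstein distance $W_1(\sigma,\nu)$ is the supremum of
$|\int f\,d\nu-\int f\,d\sigma|$ over $1$-Lipschitz functions $f$.

\begin{theorem}\label{main}
There is $\epsilon_0>0$, depending only on $\M$, with the following property.
Let $0<\epsilon<\epsilon_0$, $0<\delta<1$ and
\[
k\geq 5.5\,d\ln\frac1\epsilon+5\ln\frac1\delta\,.
\]
Then, with probability at least $1-\delta$, simultaneously for all $p\in\M$ and
all $\ell\geq5.5\,d\ln(1/\epsilon)$,
\begin{enumerate}
\item $\Sh^\ell p$ is an $\epsilon$-cover of $\M$;
\item $W_1(\sigma,\nu_{\ell,p})\leq\epsilon$.
\end{enumerate}
\end{theorem}

This contains the main theorem of \cite{C}, which we restate with its original
constants. It involves the antipodal dimension $\bar d$ of $\M$, about which we
need only that $\bar d\leq d-1$.

\begin{corollary}[{\cite[Theorem 1.4]{C}}]\label{source}
Let $\M=\K/\mathbb H$ be a symmetric space, with $\K$ connected and semisimple.
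Put $\mathfrak v_\M=1/\operatorname{vol}(\M)$ and
$a_d=2\log_2\log_2(5d)/\log_2(5d)$. There is $C_\M>0$ such that the following
holds. Let $\delta\in(0,\frac12)$ and $\epsilon\in(0,2^{-e})$, and suppose that
\[
r:=2\epsilon\sqrt{\ln\frac{3C_\M}{\epsilon^{2d-\bar d-1}}}
\]
is small enough in terms of $\M$. If
\begin{align*}
k&\geq16\ln2\left(2\ln C_\M+\ln\frac6\delta+\ln\Gamma\Big(\frac d2+1\Big)
+\frac d2\ln\frac1{\pi\epsilon}+\ln\frac1{\mathfrak v_\M}\right),\\
\ell&\geq\frac d2\log_2\frac1{r\epsilon}+(4+3a_d)\,d\log_2\frac1\epsilon\,,
\end{align*}
then with probability at least $1-2\delta$, for every $p\in\M$, the set
$\Sh^\ell p$ is an $r$-cover of $\M$ and
$W_1(\sigma,\nu_{\ell,p})\leq2\sqrt d\,\epsilon$.
\end{corollary}

The complete proof of both statements occupies Sections \ref{sec:prelim},
\ref{sec:gap} and \ref{ssec:cover}. The rest of the paper derives the companion
results of \cite{C} by the same method. Section \ref{ssec:short} treats a
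variant with more generators and shorter words, for a fixed starting point and
$d\geq2$. Section \ref{ssec:design} treats approximate designs, and Section
\ref{ssec:ph} persistent homology.

\section{Preliminaries}\label{sec:prelim}

Functions are real-valued. Their norms and inner products are those of
$\LL^2=\LL^2(\M,\sigma)$, and $\LL^2_0$ is the subspace of functions of mean
zero. If $g\in\K$ is Haar-random, then $gx$ has law $\sigma$ for every
$x\in\M$.

\subsection{Two averaging operators}

Fix $\rho>0$. By transitivity, the measure $v=\sigma(B(x,\rho))$ of a ball of
radius $\rho$ does not depend on its centre, and $v\asymp\rho^d$ as
$\rho\to0$. Define
\[
Tf(x):=\frac1{2k}\sum_{i=1}^k\big(f(s_ix)+f(s_i^{-1}x)\big),\qquad
Af(x):=\frac1v\int_{B(x,\rho)}f\,d\sigma\,.
\]
Then $T^\ell f(p)=\int f\,d\nu_{\ell,p}$. Both $T$ and $A$ are symmetric Markov
operators, so they are self-adjoint contractions of $\LL^2$ and preserve
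integrals. Since $sB(x,\rho)=B(sx,\rho)$ for $s\in\K$, we have $TAf=ATf$ at
every point. The function $h_x:=v^{-1}1_{B(x,\rho)}-1$ lies in $\LL^2_0$ and
satisfies
\begin{equation}\label{kernel}
Af(x)-\int f\,d\sigma=\langle f,h_x\rangle,\qquad \|h_x\|^2=\frac1v-1\,.
\end{equation}

\subsection{A criterion for equidistributed covers}

\begin{lemma}\label{criterion}
Let $p\in\M$, let $\ell,m\geq0$ be integers, and put
$\gamma:=\|T^\ell A^mh_p\|$. Then
\[
W_1(\sigma,\nu_{\ell,p})\leq(m+1)\rho+\gamma\diam\M\,.
\]
If $\gamma<\sqrt v$, then $\Sh^\ell p$ is an $(m+2)\rho$-cover of $\M$.
\end{lemma}

\begin{proof}
Applying \eqref{kernel} to $T^\ell A^mf$ gives, for every $f\in\LL^2$,
\[
\left|\int A^{m+1}f\,d\nu_{\ell,p}-\int f\,d\sigma\right|
=|\langle f,T^\ell A^mh_p\rangle|\leq\gamma\|f\|\,.
\]
Note that $A^{m+1}f(y)$ is an average of values of $f$ on $B(y,(m+1)\rho)$.

If $f$ is $1$-Lipschitz, normalized so that $f(p)=0$, then
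$|A^{m+1}f-f|\leq(m+1)\rho$ everywhere and $\|f\|\leq\diam\M$. This proves the
first claim.

If $f=1_{B(x,\rho)}$ and $\gamma<\sqrt v$, then
$\int A^{m+1}f\,d\nu_{\ell,p}\geq v-\gamma\sqrt v>0$. So $A^{m+1}f(wp)>0$ for
some $w\in\Sh^\ell$, and $wp$ is within $(m+2)\rho$ of $x$.
\end{proof}

\section{Spectral gap of the smoothed walk}\label{sec:gap}

The first lemma is the word argument of \cite{AR}, with the exceptional words
counted by their exponential generating function.

\begin{lemma}\label{count}
For every $f\in\LL^2_0$ and $t>0$,
\[
\sum_{m\geq0}\frac{(tk)^{2m}}{(2m)!}\,\E\|T^mf\|^2\leq(e^t-t)^k\|f\|^2\,.
\]
\end{lemma}

\begin{proof}
Let $N_n$ be the number of sequences in $\{1,\dots,k\}^n$ in which no index
occurs exactly once. There are $n!/(n_1!\cdots n_k!)$ sequences with given
multiplicities $n_1,\dots,n_k$, so
\[
\sum_{n\geq0}N_n\frac{t^n}{n!}
=\Big(\sum_{j\geq0,\ j\neq1}\frac{t^j}{j!}\Big)^k=(e^t-t)^k\,.
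\]
Now $\|T^mf\|^2=\langle T^{2m}f,f\rangle$ is the average of
$\langle f\circ w,f\rangle$ over the words
$w=s_{i_1}^{\pm1}\cdots s_{i_{2m}}^{\pm1}$. Each term is at most $\|f\|^2$.
Suppose that some index $i$ occurs exactly once in $w$. Conditionally on the
other generators, $w=as_i^{\pm1}b$ with $a$ and $b$ fixed. So $w$ is
Haar-distributed, and $\E\langle f\circ w,f\rangle=(\int f\,d\sigma)^2=0$.
Hence $k^{2m}\,\E\|T^mf\|^2\leq N_{2m}\|f\|^2$. Multiply by $t^{2m}/(2m)!$ and
sum over $m$.
\end{proof}

The bound has the same shape as the inequality of Pinelis and Sakhanenko
\cite{PS} for sums of independent vectors in a Hilbert space.

\begin{lemma}\label{gap}
The norm $\beta$ of $AT$ on $\LL^2_0$ satisfies
$\Prob(\beta>3/4)\leq2e^{-k/5}/v$.
\end{lemma}

\begin{proof}
Take operator norms on $\LL^2_0$, and let $m\geq1$. Since $A$ and $T$ are
commuting self-adjoint contractions, $\beta^m=\|A^mT^m\|\leq\|AT^m\|$. By
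\eqref{kernel}, $AT^mf(x)=\langle f,T^mh_x\rangle$ for $f\in\LL^2_0$. The
Cauchy--Schwarz inequality therefore gives
\[
\beta^{2m}\leq\int\|T^mh_x\|^2\,d\sigma(x)\,.
\]
Expanding $\cosh$ and applying Lemma \ref{count} with $t=1$ to each $h_x$, we
get
\[
\E\cosh(k\beta)\leq1+(e-1)^k\Big(\frac1v-1\Big)\leq\frac{(e-1)^k}v\,.
\]
By Markov's inequality, $\Prob(\beta>3/4)\leq2e^{-3k/4}(e-1)^k/v$. Finally,
$\ln(e-1)<0.55=\frac34-\frac15$.
\end{proof}

\section{Equidistributed cover}

In this section $L:=\ln(1/\epsilon)$. Asymptotic notation refers to
$\epsilon\to0$ with $\M$ fixed, and is uniform in $\K$, $\delta$, $k$, $\ell$
and $p$.

\subsection{Random cover and Wasserstein distance}\label{ssec:cover}

\begin{proof}[Proof of Theorem \ref{main}]
Take $m=\lceil5.5\,dL\rceil$ and $\rho=\epsilon/(m+2)$. Then
$\rho=\epsilon^{1+o(1)}$ and $v=\epsilon^{d+o(1)}$. By Lemma \ref{gap}, for
small $\epsilon$,
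\[
\Prob(\beta>3/4)\leq2\delta\epsilon^{1.1d}/v\leq\delta\,.
\]
Suppose that $\beta\leq3/4$. Since $5.5\ln(4/3)>1.58$, for all $p\in\M$ and all
$\ell\geq m$ we have
\[
\gamma=\|T^{\ell-m}(AT)^mh_p\|\leq(3/4)^mv^{-1/2}\leq\epsilon^{1.08d+o(1)}\,.
\]
For small $\epsilon$ this gives $\gamma<\sqrt v$ and $\gamma\diam\M\leq\rho$.
As $(m+2)\rho=\epsilon$, Lemma \ref{criterion} yields both conclusions.
\end{proof}

\begin{proof}[Proof of Corollary \ref{source}]
For any sufficiently large $C_\M\geq1$, the hypothesis on $k$ implies
$k\geq(8\ln2)\,dL+(16\ln2)\ln(1/\delta)$, and $8\ln2>5.5$. We have
$r\geq\epsilon$, so $r<\min(1,\epsilon_0)$ forces $\epsilon<\epsilon_0$. It
also forces $\ell\geq4dL/\ln2>5.5\,dL$. Theorem \ref{main} now applies, and its
conclusions suffice because $\epsilon\leq r$ and
$\epsilon\leq2\sqrt d\,\epsilon$.
\end{proof}

\subsection{Shorter words from a fixed point}\label{ssec:short}

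The body of \cite{C} states the result with a different balance between $k$ and
$\ell$. That version also follows from Lemmas \ref{criterion} and \ref{count}.

\begin{theorem}\label{short}
Let $d\geq2$, let $\epsilon$ be small enough in terms of $\M$, let
$0<\delta<1$, and fix $p\in\M$. If $k\geq8dL+10\ln(1/\delta)$, then with
probability at least $1-\delta$, for all $\ell\geq1.4\,dL$, the set
$\Sh^\ell p$ is an $\epsilon$-cover and $W_1(\sigma,\nu_{\ell,p})\leq\epsilon$.
\end{theorem}

\begin{proof}
Take $\rho=\epsilon/2$, $n=\lceil1.4\,dL\rceil$ and $\theta=0.48$. For small
$\epsilon$ we have $2n\leq k/2$. Every $\tau\in[-1,1]$ then satisfies
\begin{equation}\label{scalar}
\tau^{2n}\leq\theta^{2n}+2e^{-2n(1-\theta)-k\theta/2}\cosh(k\tau/2)\,,
\end{equation}
because $\tau^{2n}\leq e^{2n(|\tau|-1)}\leq
e^{-2n(1-\theta)+k(|\tau|-\theta)/2}$ when $|\tau|\geq\theta$.

The sum in Lemma \ref{count} equals $\E\langle\cosh(tkT)f,f\rangle$. Take
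$t=\frac12$ and note that $\sqrt e-\frac12<e^{0.14}$. By Markov's inequality,
$\langle\cosh(kT/2)h_p,h_p\rangle\leq e^{0.14k}/(\delta v)$ with probability at
least $1-\delta$. On this event, \eqref{scalar} and the spectral theorem for
$T$ give
\[
v\|T^nh_p\|^2\leq0.48^{2n}+2e^{-1.04n-k/10}/\delta
\leq\epsilon^{2.05d}+2\epsilon^{2.25d}\,.
\]
Since $v\asymp\epsilon^d$, we obtain $\|T^\ell h_p\|=O(\epsilon^{0.525d})$ for
all $\ell\geq n$. This is $o(\sqrt v)$, and it is $o(\epsilon)$ because
$d\geq2$. Apply Lemma \ref{criterion} with $m=0$.
\end{proof}

\begin{remark}
With $r$ as in Corollary \ref{source}, the hypotheses of
\cite[Theorems 4.10 and 4.52]{C} read
\begin{align*}
k&=8dL+8d\ln L+(16\ln2)\ln\frac1\delta+O(1),\\
\ell&\geq\Big(d-\frac{\bar d+1}2\Big)\log_2\frac1\epsilon
+\frac d2\log_2\frac1r+O(1)\geq(1-o(1))\frac{dL}{\ln2}\,.
\end{align*}
Their conclusions, for a fixed starting point and small $\epsilon$, are an
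$r$-cover and $W_1\leq2\sqrt{d\epsilon}$. In that setting $d\geq2$, since a
connected semisimple group cannot act transitively by isometries on a circle.
As $1/\ln2>1.4$, Theorem \ref{short} implies both statements.
\end{remark}

\subsection{Approximate $(\lambda,2)$-design}\label{ssec:design}

Let $\lambda>0$ be an eigenvalue of $-\Delta_\M$. Let $\mathcal E_\lambda$ be
the span of the eigenfunctions with eigenvalue at most $\lambda$, and put
$D=\dim\mathcal E_\lambda$. The multiset $\Sh^\ell p$ is an
\emph{$\eta$-approximate $(\lambda,2)$-design} if
$|\int f\,d\nu_{\ell,p}-\int f\,d\sigma|\leq\eta\|f\|$ for all
$f\in\mathcal E_\lambda$.

\begin{theorem}\label{design}
Let $\delta,\eta\in(0,1)$, $k\geq10\ln(2D/\delta)$ and
$\ell\geq\log_2(\sqrt D/\eta)$. With probability at least $1-\delta$, the
multiset $\Sh^\ell p$ is an $\eta$-approximate $(\lambda,2)$-design for every
$p\in\M$.
\end{theorem}

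\begin{proof}
Let $(\phi_j)$ be an orthonormal basis of the $\K$-invariant space
$V=\mathcal E_\lambda\cap\LL^2_0$, and let $b$ be the norm of $T$ on $V$. Then
$b^{2m}\leq\sum_j\|T^m\phi_j\|^2$ for all $m\geq0$. Lemma \ref{count} with
$t=\frac12$ gives $\E\cosh(kb/2)\leq De^{0.14k}$, so
$\Prob(b>\frac12)\leq2De^{-0.11k}\leq\delta$.

The function $\sum_j\phi_j^2$ does not depend on the basis. It is therefore
$\K$-invariant, and equals the constant $\dim V$. Hence
$|g(p)|\leq\sqrt D\|g\|$ for all $g\in V$ and $p\in\M$. When $b\leq\frac12$,
the choice $g=T^\ell(f-\int f\,d\sigma)$ gives
$|g(p)|\leq\sqrt D\,2^{-\ell}\|f\|\leq\eta\|f\|$.
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem 1.5]{C} are
$k=16\ln2\cdot\ln(C_\M\lambda^{d/2}/\delta)$ and
\[
\ell\geq\log_2\frac{C_\M\lambda^{d/4}}\eta+\Big(d-\frac{\bar d+1}2\Big)
\log_2\frac{C_\M^{1/4}\lambda^{(d+2)/2}}{\eta^{1/2}}\,.
\]
If $C_\M\geq1$ is large enough, then for every positive eigenvalue $\lambda$
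the last term is nonnegative, and $D\leq C_\M\lambda^{d/2}$ by Weyl's law
\cite{Ch}. Theorem \ref{design}, with $2\delta$ in place of $\delta$, then
gives the design with the probability $1-2\delta$ asserted there.
\end{remark}

\subsection{Persistent homology}\label{ssec:ph}

For a probability measure $\mu$ on $\M$, let $\Phi^{q,n}_\mu$ be the law of the
degree-$q$ Vietoris--Rips barcode of $n$ independent samples from $\mu$. Let
$d_{\operatorname{Pr}}$ be the Prokhorov distance associated with the
bottleneck distance between barcodes. The following coupling argument is that
of \cite{BGMP} and \cite{C}.

\begin{corollary}\label{ph}
On the event of Theorem \ref{main}, for all $p$ and $\ell$ as there and all
$n\geq1$ and $q\geq0$,
\[
d_{\operatorname{Pr}}\big(\Phi^{q,n}_\sigma,\Phi^{q,n}_{\nu_{\ell,p}}\big)
\leq\sqrt{2n\epsilon}\,.
\]
\end{corollary}

\begin{proof}
By Kantorovich--Rubinstein duality \cite{Vi}, $W_1$ is the least expected
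distance under a coupling. Draw $n$ independent pairs from an optimal coupling
of $\sigma$ and $\nu_{\ell,p}$, and let $R$ be the largest distance within a
pair. Then $\E R\leq n\epsilon$. The bottleneck distance between the
Vietoris--Rips barcodes of two finite metric spaces is at most twice their
Gromov--Hausdorff distance \cite[Theorem 5.2]{CSO}, so here it is at most $2R$.
For $a=\sqrt{2n\epsilon}$, Markov's inequality gives $\Prob(2R>a)\leq a$, which
bounds the Prokhorov distance by $a$.
\end{proof}

Since $\sqrt{2n\epsilon}\leq n\sqrt[4]{2d\epsilon}$ for $\epsilon\leq\frac12$,
this contains \cite[Theorem 1.6]{C}.

\section{Conclusions}

The equidistributed cover of \cite{C} comes from a single estimate: with
probability at least $1-2e^{-k/5}/v$, averaging over $k$ random isometries and
their inverses, and then over a ball of measure $v$, contracts $\LL^2_0$ by a
factor $\frac34$. The proof of Theorem \ref{main} uses neither the geodesic
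symmetries of $\M$ nor semisimplicity of $\K$. The Riemannian structure enters
it only through the volume estimate $v\asymp\rho^d$. As in \cite{C}, the result
concerns small $\epsilon$ on a fixed space, and we have not tried to optimize
the threshold $\epsilon_0$ or the numerical constants.

\begin{thebibliography}{99}

\bibitem{AW} R.~Ahlswede and A.~Winter, \emph{Strong converse for
identification via quantum channels}, IEEE Trans. Inform. Theory \textbf{48}
(2002), 569--579.

\bibitem{AR} N.~Alon and Y.~Roichman, \emph{Random Cayley graphs and
expanders}, Random Structures Algorithms \textbf{5} (1994), 271--284.

\bibitem{BGMP} A.~J. Blumberg, I.~Gal, M.~A. Mandell and M.~Pancia,
\emph{Robust statistics, hypothesis testing, and confidence intervals for
persistent homology on metric measure spaces}, Found. Comput. Math.
\textbf{14} (2014), 745--789.

\bibitem{B} B.~Borda, \emph{Empirical measures and random walks on compact
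spaces in the quadratic Wasserstein metric}, arXiv:2110.00295.

\bibitem{BG} J.~Bourgain and A.~Gamburd, \emph{On the spectral gap for
finitely-generated subgroups of $SU(2)$}, Invent. Math. \textbf{171} (2008),
83--121.

\bibitem{BS} A.~Broder and E.~Shamir, \emph{On the second eigenvalue of random
regular graphs}, 28th Annual Symposium on Foundations of Computer Science,
IEEE, 1987, 286--294.

\bibitem{C} S.~Chakraborty, \emph{Random $\epsilon$-cover on symmetric space},
arXiv:2304.07622 (2023). Statements and numbering are quoted from this
preprint. Published as \emph{Random $\epsilon$-cover on compact Riemannian
symmetric space}, J. Lie Theory \textbf{34} (2024), 137--169.

\bibitem{CN} S.~Chakraborty and H.~Narayanan, \emph{Generating an
equidistributed net on a unit $n$-sphere using random rotations},
arXiv:1812.01845.

\bibitem{Ch} I.~Chavel, \emph{Eigenvalues in Riemannian geometry}, Academic
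Press, 1984.

\bibitem{CSO} F.~Chazal, V.~de Silva and S.~Oudot, \emph{Persistence stability
for geometric complexes}, Geom. Dedicata \textbf{173} (2014), 193--214.

\bibitem{DS} P.~Dulian and A.~Sawicki, \emph{Matrix concentration inequalities
and efficiency of random universal sets of quantum gates}, arXiv:2202.05371.

\bibitem{LR} Z.~Landau and A.~Russell, \emph{Random Cayley graphs are
expanders: a simple proof of the Alon--Roichman theorem}, Electron. J. Combin.
\textbf{11} (2004), R62.

\bibitem{MMS} K.~Mallahi-Karai, A.~Mohammadi and A.~Salehi Golsefidy,
\emph{Locally random groups}, arXiv:2008.13645.

\bibitem{N} H.~Narayanan, \emph{On the distribution of random words in a
compact Lie group}, arXiv:1804.07146.

\bibitem{PS} I.~F. Pinelis and A.~I. Sakhanenko, \emph{Remarks on inequalities
for large deviation probabilities}, Theory Probab. Appl. \textbf{30} (1986),
143--148.

\bibitem{R} Y.~Roichman, \emph{On random random walks}, Ann. Probab.
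\textbf{24} (1996), 1001--1011.

\bibitem{V} P.~P. Varj\'u, \emph{Random walks in compact groups},
arXiv:1209.1745.

\bibitem{Vi} C.~Villani, \emph{Optimal transport: old and new}, Springer, 2009.

\bibitem{Z} H.~Zhu, \emph{Cutoff for random Cayley graphs of finite groups},
arXiv:2610.41347.

\end{thebibliography}

\end{document}
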